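# Exact Regret Tails and Optimality of Thompson Sampling for Pareto Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) for Pareto bandits with the prior $\alpha^{-k}/\kappa$ is known to attain the asymptotic regret lower bound for integers $k\ge2$, and for integers $k\ge0$ after a truncation. We strengthen these guarantees from the expectation of the regret to its distribution. For every real $k>1$, we prove that the probability of a regret above $x$ is asymptotically equal to
$$
C\,x^{-1}(\log x)^{1/4}\exp\big(-2\sqrt{(k-1)\Lambda\log x}\big),
$$
with explicit $C$ and $\Lambda$, whenever the optimal arm can return a reward below the second-best mean. We also find the order of the tail for every $k\le1$, which shows that $k>1$ is exactly the range of optimal priors. With truncation, every real $k$ is optimal, and the tail can be made lighter than any prescribed function $x^{-1-o(1)}$. In all optimal cases, the expected regret is determined up to a bounded term.

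## 1 Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly chooses among arms with unknown reward distributions. The regret measures the cost of not always choosing the best arm. Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved a logarithmic lower bound on its expectation, and a policy attaining this bound is called asymptotically optimal.

Thompson sampling (Thompson, 1933) is asymptotically optimal for Bernoulli rewards (Kaufmann et al., 2012) and one-parameter exponential families (Korda et al., 2013). With two unknown parameters, optimality depends on the prior. This was shown for Gaussian rewards by Honda and Takemura (2014), for Pareto rewards by Lee et al. (2023), and for uniform rewards by Lee et al. (2024).

The closest work is Lee et al. (2023), who considered the priors $\alpha^{-k}/\kappa$ with integer $k$. Their main theorem gives optimality for $k\ge2$, with a remainder $O((\log T)^{2/3})$ once its free parameter is optimized. They also gave lower bounds for $k\le1$ in a two-armed problem with one known arm, and proved that a truncated policy is optimal for $k\ge0$. An optimal upper confidence bound (UCB) policy for this model is due to Cowan and Katehakis (2015).

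In the experiments of Lee et al. (2023), the extreme quantiles of the regret depend strongly on $k$. Bounds in expectation do not describe this effect. Neither does the existing theory of regret tails (Simchi-Levi et al., 2023; Fan and Glynn, 2024; Panda and Agrawal, 2026), which works on the logarithmic scale and leaves factors $x^{o(1)}$ undetermined. Fan and Glynn leave deviations of order $\log T$ for future work, and Panda and Agrawal name TS as an open direction.

This paper makes the following contributions.

- We determine the regret tail of TS up to constant factors, for every real $k$ and any number of arms. The bounds hold from just above the typical regret up to linear regret. For $k>1$ we also find the leading constant. To our knowledge, no such asymptotic equivalent was known for any asymptotically optimal policy.
- We show that TS is optimal on all instances exactly when $k>1$, and that truncated TS is optimal for every real $k$. In both cases the remainder is an explicit negative multiple of $\log\log T$ plus $O(1)$.
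- We quantify how the truncation level controls the tail.

Sections 2 and 3 describe the model and the policies. Section 4 states the results, and Section 5 derives them from five lemmas that are proved in the appendix.

## 2 Preliminaries

### 2.1 Notations

There are $K\ge2$ arms. Arm $a$ yields independent rewards $r_{a,1},r_{a,2},\dots$ from $\mathrm{Pa}(\kappa_a,\alpha_a)$, with density $\alpha_a\kappa_a^{\alpha_a}r^{-\alpha_a-1}$ on $r\ge\kappa_a$, where $\kappa_a>0$ and $\alpha_a>1$. Its mean is $\mu_a=\kappa_a\alpha_a/(\alpha_a-1)$. We assume $\mu_1>\mu_2\ge\dots\ge\mu_K$ and put $\Delta_a=\mu_1-\mu_a$.

Let $N_a(t)$ be the number of plays of arm $a$ in rounds $1,\dots,t$. We call $N_a(t-1)$ the *count* of the arm in round $t$. The regret is $\mathrm{Reg}(T)=\sum_a\Delta_aN_a(T)$.

We work on the logarithmic scale, with $\ell_a=\log\kappa_a$ and $m_a=\log\mu_a$. Define
$$
\phi(\alpha)=\log\frac{\alpha}{\alpha-1},\qquad g(d)=\phi^{-1}(d)=\frac1{1-e^{-d}},\qquad h(w)=w-1-\log w,
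$$
with $\phi(\alpha)=\infty$ for $\alpha\le1$. Thus $m_a=\ell_a+\phi(\alpha_a)$. The sufficient statistics are
$$
L_{a,n}=\min_{i\le n}\log r_{a,i},\qquad S_{a,n}=\sum_{i\le n}(\log r_{a,i}-L_{a,n}).
$$
They are independent, and their laws are given by (Malik, 1970)
$$
n\alpha_a(L_{a,n}-\ell_a)\sim\mathrm{Exp}(1),\qquad \alpha_aS_{a,n}\sim\mathrm{Gamma}(n-1,1).\tag{1}
$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the instance, the policy and parameters declared fixed, but not on $n,t,T,x$. We write $f\asymp f'$ if $cf'\le f\le Cf'$, and $f\sim f'$ if $f/f'\to1$. Estimates involving $t$ or $T$ are asserted for sufficiently large values.

### 2.2 Asymptotic lower bound

A policy whose expected regret is subpolynomial on every instance satisfies $\liminf_T\mathbb E[\mathrm{Reg}(T)]/\log T\ge c^*$ (Burnetas and Katehakis, 1996). For Pareto rewards (Cowan and Katehakis, 2015; Lee et al., 2023, Lemma 1),
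$$
c^*=\sum_{a\ge2}\frac{\Delta_a}{D_a},\qquad D_a=h(w_a),\qquad w_a=\frac{g(m_1-\ell_a)}{\alpha_a}\in(0,1).
$$

### 2.3 Relation with known tail bounds

When $\kappa_1<\mu_2$, define
$$
\beta=\frac{\mu_2}{\mu_2-\kappa_1}=g(m_2-\ell_1),\qquad \Lambda=\log\frac\beta{\alpha_1}>0.
$$
Here $\beta$ is the shape that would lower the mean of arm 1 to $\mu_2$.

Consider any policy with $\mathbb E[N_a(T)]\sim\log T/D_a$ for all instances and suboptimal arms. For distinct means, the lower bound of Fan and Glynn (2024), as stated in Panda and Agrawal (2026, Theorem 4.1), gives $\mathbb P[N_2(T)>x]\ge x^{-\varrho-o(1)}$ for $\log^{1+\epsilon}T\le x\le(1-\epsilon)T$. The exponent $\varrho$ is an infimum of ratios of Kullback–Leibler divergences over alternatives for arm 1 with mean below $\mu_2$.

The alternative $\mathrm{Pa}(\kappa_1,\alpha)$ has ratio $h(\alpha_1/\alpha)/h(\beta/\alpha)$, which tends to 1 as $\alpha\to\infty$. So no optimal policy has a tail of order $x^{-1-\eta}$ with $\eta>0$ on these instances. We use this fact only for comparison.

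## 3 Thompson sampling and probability matching priors

### 3.1 Sampling procedure

Fix $k\in\mathbb R$, an integer $\bar n\ge2$ with $\bar n>k$, and truncation levels $b_n$. Each arm is first played $\bar n$ times. In every later round, an arm $a$ with count $n$ generates fresh independent variables $\tilde G\sim\mathrm{Gamma}(n-k,1)$ and $\tilde E\sim\mathrm{Exp}(1)$, and sets
$$
\bar S_{a,n}=\max\{S_{a,n},n/b_n\},\qquad \tilde\alpha=\frac{\tilde G}{\bar S_{a,n}},\qquad \tilde m=L_{a,n}-\frac{\tilde E}{n\tilde\alpha}+\phi(\tilde\alpha).\tag{2}
$$
We call $\tilde m$ the *draw* of the arm. An arm with the largest draw is played. Ties at $+\infty$ go to the smallest $\tilde\alpha$, although the proofs do not use this rule.

- **STS** takes $b_n=\infty$. Then $e^{\tilde m}$ is a posterior sample of the mean under the prior $\alpha^{-k}/\kappa$. The Jeffreys prior is $k=0$ and the reference prior is $k=1$.
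- **STS-T** takes a nondecreasing sequence with $1\le b_n\le n$ and $b_n\to\infty$. This caps the shape estimate $n/S_{a,n}$ at $b_n$.

The two policies of Lee et al. (2023) are the cases $k\in\mathbb Z$ and $\bar n=\max(2,k+1)$, with $b_n=\infty$ or $b_n=n$.

We write $p_{a,n}(y)$ for the probability that $\tilde m>y$ in (2), given the rewards.

### 3.2 Interpretation of the prior parameter $k$

The following heuristic explains the form of the results. Put
$$
\theta_n=\frac{n-1}{n-k}=1+\frac{k-1}{n-k}.
$$
If the first $n$ rewards of arm 1 are nearly equal, its posterior is nearly degenerate. The event $S_{1,n}\le s$ has probability of order $s^{n-1}$, and the arm then waits about $s^{-(n-k)}$ rounds for its next play. A wait of length $x$ at count $n$ therefore has probability of order $x^{-\theta_n}$, with a prefactor that turns out to be about $e^{-\Lambda n}$.

For $k\le1$, the smallest count dominates. For $k>1$, the two factors balance at $n\approx\sqrt{(k-1)\log x/\Lambda}$. Truncation rules out long waits at small counts, and so moves the dominant count further up.

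## 4 Main results

Fix $\epsilon\in(0,1)$. The tail estimates below hold as $T\to\infty$, uniformly over $x$ in
$$
I_\epsilon(T)=\big[(1+\epsilon)c^*\log T,\ (1-\epsilon)\Delta_2T\big].
$$
For $k>1$ and $\kappa_1<\mu_2$, let
$$
\Psi_k(x)=\frac{(\log x)^{1/4}}{x}\exp\Big(-2\sqrt{(k-1)\Lambda\log x}\Big),
$$
$$
C_k=\frac{\sqrt\pi\,(k-1)^{1/4}}{\Lambda^{3/4}}\;e^{1-k}\Big(\frac{\alpha_1}\beta\Big)^k\frac{2\beta-1}{\alpha_1+\beta-1}.
$$

**Theorem 1.** *Consider STS with any real $k>1$. On every instance,*
$$
\mathbb E[\mathrm{Reg}(T)]=c^*\Big(\log T-\frac12\log\log T\Big)+O(1).\tag{3}
$$
*If $\kappa_1<\mu_2$, then $\mathbb P[\mathrm{Reg}(T)>x]\asymp\Psi_k(x)$ on $I_\epsilon(T)$. If moreover $x/\log T\to\infty$, then*
$$
\mathbb P[\mathrm{Reg}(T)>x]\sim\Delta_2\,C_k\,\Psi_k(x).\tag{4}
$$

All these priors have the same expected regret up to a constant, and the same tail exponent. Their tails nevertheless have different orders, and a larger $k$ gives a lighter tail. Negative $\log\log T$ terms were obtained earlier for index policies with bounded or semi-bounded rewards (Honda and Takemura, 2015; Garivier et al., 2022).

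The next theorem shows that the condition $k>1$ cannot be weakened.

**Theorem 2.** *Consider STS with real $k\le1$, and let $\kappa_1<\mu_2$. Then $\mathbb P[\mathrm{Reg}(T)>x]\asymp x^{-(\bar n-1)/(\bar n-k)}$ on $I_\epsilon(T)$, and*
$$
\mathbb E[\mathrm{Reg}(T)]-c^*\log T\asymp
\begin{cases}\log T,&k=1,\\ T^{(1-k)/(\bar n-k)},&k<1.\end{cases}
$$

Thus the reference prior has logarithmic regret, but misses the optimal constant on every such instance. For the Jeffreys prior with $\bar n=2$, the rate is exactly $\sqrt T$. Lee et al. (2023) had obtained this rate as a lower bound in their simplified problem.

For the truncated policy, define $n_b(x)=\min\{n:n\log b_n\ge\log x\}$.

**Theorem 3.** *Consider STS-T with any real $k$. Then (3) holds on every instance. If $\kappa_1<\mu_2$, then on $I_\epsilon(T)$,*
$$
\mathbb P[\mathrm{Reg}(T)>x]=\frac1x\exp\big(-(\Lambda+o(1))\,n_b(x)\big).
$$

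For $b_n=n$ we have $n_b(x)\sim\log x/\log\log x$. The original truncated policy is therefore optimal for negative $k$ as well, and its tail is asymptotically lighter than that of STS with any $k$.

In general, $n_b(x)\ge\log x/\log b_{\lceil\log x\rceil}$ for large $x$. Given any $\omega(x)=x^{o(1)}$, sufficiently slowly growing levels thus make the tail $o(1/(x\,\omega(x)))$ while preserving (3). By Section 2.3, no optimal policy can gain a fixed power of $x$.

The heavy tail disappears when every reward of arm 1 exceeds $\mu_2$ by a margin.

**Theorem 4.** *Let $\kappa_1>\mu_2$. Under STS or STS-T with any real $k$, (3) holds, and $\mathbb P[\mathrm{Reg}(T)>x]\le Ce^{-cx}$ on $I_\epsilon(T)$.*

## 5 Proof of the main results

Let $q_t=\lceil\log^6t\rceil$, and define the *lock-out event*
$$
\mathcal L_t=\{N_1(t)<q_t\}.
$$
The main difficulty is to compute its probability.

**Lemma 5.** *Let $\kappa_1<\mu_2$ in (a)–(c).*

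*(a) Under STS with $k>1$, $\mathbb P[\mathcal L_t]\sim C_k\Psi_k(t)$.*

*(b) Under STS with $k\le1$, $\mathbb P[\mathcal L_t]\asymp t^{-\theta_{\bar n}}$.*

*(c) Under STS-T, $\mathbb P[\mathcal L_t]=t^{-1}\exp(-(\Lambda+o(1))n_b(t))$.*

*(d) If $\kappa_1>\mu_2$, then $\mathbb P[N_1(t)<t/2]\le Ce^{-ct}$ under both policies.*

The next two lemmas control the regret after and during a lock-out.

**Lemma 6.** *Under both policies, for $t\le T$, $n>\bar n$ and $x\ge(1+\epsilon)c^*\log T$,*
$$
\mathbb P[N_1(t)\ge n,\ \mathrm{Reg}(T)-\mathrm{Reg}(t)>x]\le C(e^{-cn}+e^{-cx}).
$$

**Lemma 7.** *Under STS with $k>1$, for each fixed $\eta>0$, $\mathbb P[\mathrm{Reg}(t)>(1+\eta)\Delta_2t]=O(t^{-2})$.*

The last two lemmas concern the typical number of plays. Put $H=\log T-\frac12\log\log T$.

**Lemma 8.** *If $k>1$, or the policy is STS-T, or $\kappa_1>\mu_2$, then $\mathbb E[N_a(T)]\le H/D_a+C$ for all $a\ge2$.*

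**Lemma 9.** *Under both policies, for every $k$ and $a\ge2$, $\mathbb E[N_a(T)]\ge H/D_a-C$. Moreover, $\mathbb P[N_a(T)<(1-\eta)\log T/D_a]\to0$ for each $\eta>0$.*

**Proof of Theorems 1–4.** Lemmas 8 and 9 give (3) wherever it is claimed.

*Lower bounds on the tail.* Take $\eta\in(0,\epsilon)$ and $t=\lceil(1+\eta)x/\Delta_2\rceil\le T$. On $\mathcal L_t$, the regret is at least $\Delta_2(t-q_t)>x$. Hence
$$
\mathbb P[\mathrm{Reg}(T)>x]\ge\mathbb P[\mathcal L_t].\tag{5}
$$

*Upper bounds on the tail.* Let $(1+\epsilon)c^*\log T\le x\le\Delta_KT$. Put $x'=\frac{1+\epsilon/2}{1+\epsilon}x$ and $t=\lfloor(x-x')/\Delta_K\rfloor$, so that $\mathrm{Reg}(t)\le x-x'$. Lemma 6, applied with $\epsilon/2$, $x'$ and $n=q_t$, gives
$$
\mathbb P[\mathrm{Reg}(T)>x]\le\mathbb P[\mathcal L_t]+O(x^{-3}).\tag{6}
$$

In both (5) and (6), $t\asymp x$. For fixed $\lambda>0$ we have $\Psi_k(\lambda x)\sim\Psi_k(x)/\lambda$. We also have $n_b(\lambda x)\sim n_b(x)$, because monotonicity of $b_n$ gives $n_b(x^{1+\eta})\le\lceil(1+\eta)n_b(x)\rceil$. Lemma 5(a)–(c) now yields all tail estimates of Theorems 1–3 except (4). Using $n=t/2$ and Lemma 5(d) in the derivation of (6) yields the tail bound of Theorem 4.

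*The constant in (4).* Take $t=\lfloor(1-\eta)x/((1+\eta)\Delta_2)\rfloor$. By Lemma 7, $\mathrm{Reg}(t)\le(1-\eta)x$ except with probability $O(x^{-2})$. Since $x/\log T\to\infty$, Lemma 6 applies with $\eta x$ in place of $x$. Therefore
$$
\mathbb P[\mathrm{Reg}(T)>x]\le\mathbb P[\mathcal L_t]+O(x^{-2}).
$$
Combine this with (5) and Lemma 5(a), and let $\eta\downarrow0$.

*The expectation in Theorem 2.* Write $\mathbb E[\mathrm{Reg}(T)]=\int_0^{\Delta_KT}\mathbb P[\mathrm{Reg}(T)>x]\,dx$. By Lemma 9, the range $x\le c^*\log T$ contributes $(1-o(1))c^*\log T$. The range from there to $\frac32c^*\log T$ contributes between $0$ and $\frac12c^*\log T$. By (5), (6) and Lemma 5(b), the remaining range contributes an amount of order $\log T$ if $k=1$, and of order $T^{1-\theta_{\bar n}}$ if $k<1$. ∎

## 6 Conclusion

For Pareto bandits, the prior $\alpha^{-k}/\kappa$ makes TS asymptotically optimal exactly when $k>1$, and truncation makes it optimal for every $k$. Among these optimal policies, the choice of prior and truncation level changes the expected regret only by a constant, but it can change the order of the probability of a large regret.

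The results concern a fixed instance. The boundary case $\kappa_1=\mu_2$ is covered by the expectation statements of Theorems 1 and 3. We have not determined the tail in that case, nor the expected regret of STS with $k\le1$.

## A Technical lemmas

Unless stated otherwise, the lemmas in this section hold for both policies and all $n\ge\bar n$.

Let $F_s$ be the distribution function of $\mathrm{Gamma}(s,1)$. Its integral and series representations give
$$
\frac{z^se^{-z}}{\Gamma(s+1)}\le F_s(z)\le\frac{z^s}{\Gamma(s+1)},\qquad
F_s(z)\le\frac{z^se^{-z}}{\Gamma(s+1)}\cdot\frac1{1-z/(s+1)}\quad(z<s+1).\tag{7}
$$
A change of variables gives $F_s(\lambda z)\ge\lambda^sF_s(z)$ for $\lambda\in(0,1]$. By Stirling's formula, $\Gamma(n-k+1)\asymp n^{1-k}\Gamma(n)\asymp n^{n-k+1/2}e^{-n}$. Hence, for large $n$ and uniformly over $w$ in a compact subset of $(0,1)$,
$$
F_{n-k}(nw)\asymp n^{-1/2}e^{-nh(w)}.\tag{8}
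$$

### A.1 Estimates for one arm

**Lemma 10.** *For $\delta\in(0,1]$, the draw (2) satisfies $\mathbb P[|\tilde m-m_a|\ge\delta]\le Ce^{-cn\delta^2}$, with constants independent of $\delta$.*

*Proof.* Let $E$ and $G$ be the two variables in (1). For large $n$, the truncation is inactive when $G/n\ge1/2$. Near $(1,1,0,0)$, the draw is then a fixed Lipschitz function of $(G/n,\tilde G/n,E/n,\tilde E/n)$, with value $m_a$ at that point. Apply Chernoff bounds to the four coordinates. Small $n$ are absorbed into $C$. ∎

Put $\delta_t=\log^{-2}t$. Let $\mathcal C_t$ be the event that, in every round up to $t$, every arm $a$ with count at least $q_t$ has $|\tilde m-m_a|<\delta_t$. A union bound over rounds, arms and counts gives
$$
\mathbb P[\mathcal C_t^c]\le Kt\sum_{n\ge q_t}Ce^{-cn\delta_t^2}=O(t^{-3}).\tag{9}
$$
When working on $\mathcal C_t$, we call a play *early* if the played arm has count below $q_t$. There are at most $Kq_t$ early plays, including the initialization.

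**Lemma 11.** *Fix $d_0>0$, and write $L=L_{a,n}$ and $\bar S=\bar S_{a,n}$.*

*(a) If $y>L$, then $p_{a,n}(y)\le F_{n-k}(g(y-L)\bar S)$.*

*(b) There is $c_0>0$ such that $p_{a,n}(y)\ge c_0F_{n-k}(g(d)\bar S)$ whenever $d\ge\max(d_0,y-L)$.*

*(c) If $y\le L$, then $p_{a,n}(y)\ge1-e^{-n}$.*

*Proof.* For (a), $\tilde m>y$ requires $\tilde\alpha<g(y-L)$.

For (b), suppose $\tilde E\le1$ and $\tilde\alpha<g(d+1/n)$. Then either $\tilde\alpha\le1$ and $\tilde m=\infty$, or $\tilde m>L+d\ge y$. Concavity of $1-e^{-d}$ gives $g(d+1/n)\ge g(d)/(1+1/(nd_0))$. So we may take
$$
c_0=(1-e^{-1})\inf_n\big(1+1/(nd_0)\big)^{-(n-k)}>0.
$$

For (c), since $\phi(\alpha)>1/\alpha$, it suffices that $\tilde E\le n$. ∎

The next lemma describes how often the posterior probability is very small. Its bound of the form $e^{-cn}u^{\theta_n}$ is a posterior analogue of Condition R3 of Cowan and Katehakis (2015).

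**Lemma 12.** *Let $y$ range over a fixed compact set $Y\subset(\ell_a,m_a)$, and put $\rho=\rho(y)=g(y-\ell_a)/\alpha_a>1$. There is $u_0\in(0,1)$ such that the following hold uniformly for $0<u<u_0$, where $v=u^{1/(n-k)}$.*

*(a) The event $p_{a,n}(y)\le u$ implies $\bar S_{a,n}\le Cnv$. In particular, it is empty unless $Cb_nv\ge1$. Moreover,*
$$
\mathbb P[p_{a,n}(y)\le u\mid L_{a,n}]\le Cu^{\theta_n}\min\{e^{-cn},\ \rho^{-n}e^{Cnv}\}.
$$

*(b) If $b_nv$ exceeds a sufficiently large constant, then $\mathbb P[p_{a,n}(y)\le u]\ge c\,u^{\theta_n}\rho^{-n}e^{-Cnv}$.*

*Proof.* (a) Lemma 11(b) with $d=y-\ell_a$ gives $p_{a,n}(y)\ge c_0F_{n-k}(\rho\alpha_a\bar S_{a,n})$. Put $u_0=c_0\inf_nF_{n-k}(n)$, which is positive by the central limit theorem. Define $w\in(0,1)$ by $c_0F_{n-k}(nw)=u$. By (7),
$$
cn^{-1/2}w^{n-k}\le u\le Ce^nw^{n-k},
$$
so $w\asymp v$. The event in question forces $\rho\alpha_a\bar S_{a,n}\le nw$, which proves the first claim.

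By (1), its conditional probability is at most $F_{n-1}(nw/\rho)$. Apply the last bound in (7) to this quantity and the first bound in (7) to $u$. This gives
$$
\frac{F_{n-1}(nw/\rho)}u\le C\rho^{-n}(nw)^{k-1}\frac{\Gamma(n-k+1)}{\Gamma(n)}e^{nw(1-1/\rho)}\le Cv^{k-1}\rho^{-n}e^{nw(1-1/\rho)}.
$$
Now $uv^{k-1}=u^{\theta_n}$. Using $w\le1$ gives the factor $e^{-nh(1/\rho)}$, and using $w\le Cv$ gives the factor $\rho^{-n}e^{Cnv}$.

(b) Put $d_0=(\min Y-\ell_a)/2$. The event $L_{a,n}\le\ell_a+d_0/n$ has a fixed positive probability. On it, $g(y-L_{a,n})\le\bar g:=\alpha_a\rho e^{C/n}$.

Define $s$ by $(\bar gs)^{n-k}=u\,\Gamma(n-k+1)$. Then $s\asymp nv$, and the assumption ensures $n/b_n\le s$. On the above event, Lemma 11(a) and (7) show that $S_{a,n}\le s$ implies $p_{a,n}(y)\le u$. Finally,
$$
\mathbb P[S_{a,n}\le s]\ge\frac{(\alpha_as)^{n-1}e^{-\alpha_as}}{\Gamma(n)}\ge c\,uv^{k-1}\rho^{-n}e^{-Cnv},
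$$
and the two events are independent. ∎

### A.2 Waiting times

Comparisons with geometric variables are standard in the analysis of TS (Agrawal and Goyal, 2013; Honda and Takemura, 2014). We need a pathwise version.

Call a round after the initialization *$(a,y)$-quiet* if all arms other than $a$ draw at most $y$. Let $Z(y)$ be the number of rounds, over the infinite horizon, in which all arms draw at most $y$.

The *$(a,y)$-construction* of the process is as follows. Generate all rewards first. Given the rewards, generate independent infinite lists of i.i.d. draws: one list for each count of each other arm, and two lists for each count of arm $a$. In each round, the other arms read the next unused entries of their current lists. Arm $a$ then reads from its first list if the round is quiet, and from its second list otherwise.

Each list is chosen before its next entry is seen, so rewards and plays have the correct joint law. The rewards and lists belonging to different arms are independent.

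**Lemma 13.** *In the $(a,y)$-construction, let $\gamma_{a,n}$ be the position of the first entry above $y$ in the first list of arm $a$ at count $n$. Given the rewards, these variables are independent and geometric on $\{1,2,\dots\}$ with parameters $p_{a,n}(y)$. At most $\gamma_{a,n}$ quiet rounds occur while arm $a$ has count $n$, and at most $\gamma_{a,n}-1$ of them contribute to $Z(y)$. In particular, $Z(y)\le\sum_n(\gamma_{a,n}-1)$.*

*Proof.* The distributional claim holds by construction. If arm $a$ draws above $y$ in a quiet round, it is played and its count increases. Every round counted by $Z(y)$ is quiet. ∎

The conditional mean of $\sum_n(\gamma_{a,n}-1)$ is
$$
M_a(y)=\sum_{n\ge\bar n}\frac{1-p_{a,n}(y)}{p_{a,n}(y)}.
$$

**Lemma 14.** *Let $y<m_a$. Then $M_a(y)<\infty$ almost surely. If $k>1$, or the policy is STS-T, or $y\le\ell_a$, then $\mathbb E[M_a(y)]<\infty$.*

*Proof.* Write $p_n=p_{a,n}(y)$. Each $p_n$ is almost surely positive, and $\sum_n\mathbb E[1-p_n]<\infty$ by Lemma 10. This proves the first claim.

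For $y\le\ell_a$, use Lemma 11(c). Otherwise,
$$
\mathbb E\Big[\frac{1-p_n}{p_n}\Big]\le u_0^{-2}\,\mathbb E[1-p_n]+\int_0^{u_0}u^{-2}\,\mathbb P[p_n\le u]\,du.
$$
If $k>1$, Lemma 12(a) bounds the integral by $Ce^{-cn}/(\theta_n-1)\le Cne^{-cn}$.

Under STS-T, the integrand vanishes unless $v\ge1/(Cn)$. On that range, $u^{\theta_n-2}=v^{k-1}/u\le(Cn)^{|k-1|}/u$. The integral is then at most $Ce^{-cn}n^{|k-1|+1}\log(Cn)$. Both bounds are summable in $n$. ∎

## B Proof of Lemma 5

Write $q=q_t$, and drop the arm index from $p_{1,n}$, $L_{1,n}$ and $S_{1,n}$. In B.1–B.3 we assume $\ell_1<m_2$.

### B.1 General bounds

*Upper bound.* Use the $(1,y^+)$-construction with $y^+=m_2+\delta_t$, and write $\gamma_n=\gamma_{1,n}$. In a round that is not quiet, the winning draw exceeds $y^+$. On $\mathcal C_t\cap\mathcal L_t$, any such play up to round $t$ is early. Lemma 13 and (9) give
$$
\mathbb P[\mathcal L_t]\le\mathbb P\Big[\sum_{\bar n\le n<q}\gamma_n\ge t-Kq\Big]+O(t^{-3}).\tag{10}
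$$

If $\gamma_n$ is conditionally geometric with parameter $p_n(y)$, then for integers $z\ge1$,
$$
\mathbb P[\gamma_n>z]=\int_0^1z(1-u)^{z-1}\,\mathbb P[p_n(y)\le u]\,du.\tag{11}
$$
As $z\to\infty$, uniformly for bounded $\theta>0$,
$$
\int_0^1z(1-u)^{z-1}u^\theta\,du=\frac{\Gamma(1+\theta)\Gamma(z+1)}{\Gamma(z+1+\theta)}\sim\Gamma(1+\theta)z^{-\theta}.\tag{12}
$$
Split (11) at $u_0$ and use Lemma 12(a). For real $z\ge1$ and $y$ near $m_2$, we obtain
$$
\mathbb P[\gamma_n>z]\le Ce^{-cn}z^{-\theta_n}+Ce^{-cz}.\tag{13}
$$

*Lower bound.* Fix $y\in(\ell_1,m_2)$ and use the $(2,y)$-construction. The event that $\gamma_{2,i}=1$ for all $i$ has probability
$$
\mathbb E\Big[\prod_ip_{2,i}(y)\Big]\ge\mathbb E[e^{-M_2(y)}]>0.
$$
On this event $Z(y)=0$, so arm 1 is never played with a draw at most $y$.

Independently of this event, the first $t$ entries of the list of arm 1 at count $n$ are all at most $y$ with probability $\mathbb E[(1-p_n(y))^t]$. When both events occur, $N_1(t)\le n$. Thus, for $\bar n\le n<q$,
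$$
\mathbb P[\mathcal L_t]\ge c\,\mathbb P[p_n(y)\le1/t].\tag{14}
$$

### B.2 Under STS with $k>1$

Put $s_t=\sqrt{(k-1)\log t/\Lambda}$, so that $\Psi_k(t)=t^{-1}(\log t)^{1/4}e^{-2\Lambda s_t}$. For a large constant $B$, let
$$
W=\{n\in\mathbb N:s_t/B\le n\le Bs_t\},\qquad z_0=t/q^2.
$$
For $n\in W$ and $u\le t^{-1/2}$, we have $v=u^{1/(n-k)}\le e^{-cs_t}$. For $y$ near $m_2$, Lemma 12(a) therefore shows that
$$
p_n(y)\le t^{-1/2}\quad\Longrightarrow\quad S_n\le e^{-cs_t}\qquad(n\in W).\tag{15}
$$

**Lemma 15.** *Let $|y-m_2|\le\delta_t$. Given the rewards, let the $\gamma_n$ be independent and geometric with parameters $p_n(y)$. Uniformly in $y$, $n\in W$ and $z\in[z_0,t]$,*
$$
\mathbb P[\gamma_n>z]\sim A\,e^{-\Lambda(n-1)}z^{-\theta_n},\qquad A=e^{1-k}\frac{\alpha_1(2\beta-1)}{\beta(\alpha_1+\beta-1)},\tag{16}
$$
*and $\mathbb P[\gamma_n>z\mid L_n]\le C\,\mathbb P[\gamma_n>z]$. If $B$ is large enough, then*
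$$
\sum_{n\in W}\mathbb P[\gamma_n>z]\sim\frac tz\,C_k\Psi_k(t),\tag{17}
$$
$$
\sum_{n<q,\ n\notin W}\mathbb P[\gamma_n>z_0]+\sum_{\substack{n,n'\in W\\n<n'}}\mathbb P[\gamma_n>z_0,\ \gamma_{n'}>z_0]=o(\Psi_k(t)).\tag{18}
$$

*Proof.* **Step 1: the posterior probability.** To obtain uniformity, consider arbitrary sequences of admissible $n$ and $y$, and of $u\le t^{-1/2}$, as $t\to\infty$. Condition on a fixed value of $E=n\alpha_1(L_n-\ell_1)$, and put $d=y-L_n$. Since $(\log g)'=1-g$ and $n\delta_t\to0$,
$$
g(d)^{n-k}\sim\beta^{n-k}e^{(\beta-1)E/\alpha_1}.
$$

Integrate out $\tilde E$ in (2), and substitute $\alpha=g(d)e^{-\xi/(n-k)}$ for the value of $\tilde\alpha$. This gives the identity
$$
p_n(y)=\frac{(g(d)S_n)^{n-k}}{\Gamma(n-k+1)}\int_0^\infty e^{-\xi}e^{-\alpha S_n}\big(1-e^{-n\alpha(\phi(\alpha)-d)}\big)\,d\xi.
$$
Because $\phi'(\alpha)=-1/(\alpha(\alpha-1))$, we have $n\alpha(\phi(\alpha)-d)\to\xi\beta/(\beta-1)$ for each $\xi$. Also $nv\to0$. By dominated convergence, the integral tends to $\beta/(2\beta-1)$, uniformly over $S_n=O(nv)$. On that range,
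$$
p_n(y)\sim\chi\,\frac{(\beta S_n)^{n-k}}{\Gamma(n-k+1)},\qquad\chi=\frac\beta{2\beta-1}e^{(\beta-1)E/\alpha_1}.
$$

**Step 2: its distribution.** By Lemma 12(a), $p_n(y)\le u$ forces $S_n=O(nv)$. Step 1 therefore places this event between two events of the form $\{S_n\le s\}$, each with $(\beta s)^{n-k}\sim u\,\Gamma(n-k+1)/\chi$. Since $s\to0$, (7) gives
$$
\mathbb P[p_n(y)\le u\mid E]\sim\frac{(\alpha_1s)^{n-1}}{\Gamma(n)}\sim e^{-\Lambda(n-1)}\,\frac{u^{\theta_n}}\chi\cdot\frac{\Gamma(n-k+1)^{\theta_n}}{\Gamma(n)}.
$$
The last fraction tends to $e^{1-k}$, because $\Gamma(n-k+1)\sim n^{1-k}\Gamma(n)$ and $\Gamma(n-k+1)^{1/(n-k)}\sim n/e$.

For every value of $E$, Lemma 12(a) bounds the conditional probability by $Ce^{-\Lambda n}u^{\theta_n}$. We may therefore integrate over $E\sim\mathrm{Exp}(1)$ by dominated convergence. Since $e^{1-k}\mathbb E[1/\chi]=A$,
$$
\mathbb P[p_n(y)\le u]\sim Ae^{-\Lambda(n-1)}u^{\theta_n}.
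$$
Insert this into (11), and use (12) with $\theta_n\to1$. The range $u>t^{-1/2}$ contributes at most $e^{-\lfloor z_0\rfloor/\sqrt t}$ to either integral, which is smaller than any power of $t$. This proves (16). The same calculation with the conditional upper bound proves the claim about conditioning on $L_n$.

**Step 3: summation.** With $j=n-k$,
$$
e^{-\Lambda(n-1)}t^{-\theta_n}=t^{-1}e^{-\Lambda(k-1)}e^{-2\Lambda s_t}e^{-\Lambda(j-s_t)^2/j}.
$$
On $W$, the last factor is dominated by $e^{-c(j-s_t)^2/s_t}$. A Riemann sum on the scale $\sqrt{s_t}$ shows that its sum over $W$ is asymptotic to $\sqrt{\pi s_t/\Lambda}$. Also $z^{-\theta_n}\sim(t/z)t^{-\theta_n}$, because $\log(t/z)=o(s_t)$. Finally,
$$
Ae^{-\Lambda(k-1)}\sqrt{\pi s_t/\Lambda}=C_k(\log t)^{1/4},
$$
which proves (17).

**Step 4: only one long wait matters.** By (13), the first sum in (18) is at most
$$
Cq^2t^{-1}\big(e^{-cBs_t}+e^{-(1-o(1))B\Lambda s_t}\big)+O(t^{-3}),
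$$
where $c$ does not depend on $B$. The two exponentials come from $n>Bs_t$ and $n<s_t/B$, respectively. For large $B$, this bound is $o(\Psi_k(t))$.

Now take $n<n'$ in $W$. Outside an event of probability $e^{-\lfloor z_0\rfloor/\sqrt t}$, the inequality $\gamma_{n'}>z_0$ implies $p_{n'}(y)\le t^{-1/2}$. By (15), it then implies
$$
|\log r_{1,n'}-\log r_{1,1}|\le S_{n'}\le e^{-cs_t}.
$$
The variable $\log r_{1,n'}$ is independent of $(r_{1,1},\gamma_n)$ and has density at most $\alpha_1$. Using (17) with $z=z_0$, the second sum in (18) is thus at most
$$
C|W|e^{-cs_t}q^2\Psi_k(t)+O(t^{-3})=o(\Psi_k(t)).\qquad∎
$$

**Upper bound in Lemma 5(a).** By (18), outside an event of probability $o(\Psi_k(t))$, at most one term of the sum in (10) exceeds $z_0$, and its index lies in $W$. If the sum is at least $t-Kq$, that term is at least $t-Kq-qz_0=(1-o(1))t$. Now (17) gives $\mathbb P[\mathcal L_t]\le(1+o(1))C_k\Psi_k(t)$.

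**Lower bound in Lemma 5(a).** The bound (14) loses the constant. To recover it, we show that a second-best arm is already well estimated when the long wait of arm 1 begins.

Fix $y_0\in(\ell_1,m_2)$ above every $m_a$ that is smaller than $m_2$, and use the $(2,y_0)$-construction. Put $y^-=m_2-\delta_t$ and $t_0=\lceil\log^7t\rceil$. Let $\gamma_n$ be the position of the first entry above $y^-$ in the list of arm 1 at count $n$, and let $\mathcal B_n=\{\gamma_n>t\}$. Lemma 15 and the Bonferroni inequalities give
$$
\mathbb P\Big[\bigcup_{n\in W}\mathcal B_n\Big]\sim\sum_{n\in W}\mathbb P[\mathcal B_n]\sim C_k\Psi_k(t).
$$

Let $\mathcal B_n'$ be the part of $\mathcal B_n$ on which, at every count $\bar n\le j<n$, the first $t_0$ entries of the list of arm 1 are at most $y_0$. We claim that $\mathbb P[\mathcal B_n'\mid\mathcal B_n]\to1$ uniformly on $W$.

Put $d_0=(y_0-\ell_1)/3$. The conditional bound in Lemma 15 gives $\mathbb P[L_n>\ell_1+d_0\mid\mathcal B_n]\le Ce^{-n\alpha_1d_0}$. By (15) and (16), also $\mathbb P[S_n>e^{-cs_t}\mid\mathcal B_n]\to0$. Outside these two events, every $j<n$ satisfies $S_j\le S_n$ and $L_j\le L_n+S_n\le y_0-d_0$. Lemma 11(a) then gives
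$$
p_j(y_0)\le F_{\bar n-k}(g(d_0)S_n)\le Ce^{-cs_t}.
$$
Given the rewards, the lists at counts $j<n$ are independent of $\gamma_n$. A union bound over at most $nt_0$ entries proves the claim. Hence $\mathcal B=\bigcup_{n\in W}\mathcal B_n'$ has probability $(1+o(1))C_k\Psi_k(t)$.

Let $\mathcal D=\{\sum_i(\gamma_{2,i}-1)\le\sqrt{s_t}\}$. This event is independent of $\mathcal B$, and its probability tends to 1 by Lemma 14. On $\mathcal B_n'\cap\mathcal D\cap\mathcal C_t$, the following hold.

1. After the initialization and up to round $t_0$, arm 1 draws at most $y_0$ as long as its count is below $n$. Each such play contributes to $Z(y_0)$. So $N_1(t_0)\le\bar n+\sqrt{s_t}<n$.
2. Up to round $t_0$, the arms with $m_a<m_2$ receive at most $Kq+Z(y_0)=o(t_0)$ plays in total.
3. By 1 and 2, some arm with $m_a=m_2$ has at least $q$ plays by round $t_0$. It draws above $y^-$ in every round from $t_0+1$ to $t$.
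4. The first $t$ draws of arm 1 at count $n$ are at most $y^-$. By 1 and 3, it is not played at that count up to round $t$.

Thus $N_1(t)\le n<q$ on this event, and
$$
\mathbb P[\mathcal L_t]\ge\mathbb P[\mathcal B]\,\mathbb P[\mathcal D]-O(t^{-3})=(1+o(1))C_k\Psi_k(t).\qquad∎
$$

### B.3 Under STS with $k\le1$ and under STS-T

**Part (b).** Here $\theta_{\bar n}\le\theta_n\le1$. Since $\sum_{n\ge2}n^{-2}<1$, the event on the right of (10) forces $\gamma_n>t/n^2$ for some $n<q$. By (13), its probability is at most
$$
Ct^{-\theta_{\bar n}}\sum_nn^2e^{-cn}+O(t^{-3}).
$$
The matching lower bound follows from (14) and Lemma 12(b) with $n=\bar n$. ∎

**Part (c).** Write $n_b=n_b(t)$. The assumptions on $b_n$ give $n_b=o(\log t)$ and $n_b\ge\log t/\log\log t$. In particular, any fixed power of $\log t$ is $e^{o(n_b)}$. Fix $\eta\in(0,1)$.

For the upper bound, the event on the right of (10) forces $\gamma_n>t/(2q)$ for some $n<q$. With $u=q^2/t$, it follows that
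$$
\mathbb P[\mathcal L_t]\le\sum_{n<q}\mathbb P[p_n(y^+)\le u]+O(t^{-3}).
$$
If $n\le(1-\eta)n_b$, then
$$
(n-k)\log(Cb_n)\le(1-\eta+o(1))(n_b-1)\log b_{n_b-1}<\log(1/u),
$$
so the term vanishes by Lemma 12(a).

Every nonzero term has $v\ge1/(Cq)$, and hence $u^{\theta_n}=uv^{k-1}\le t^{-1}e^{o(n_b)}$. Let $B'$ be a large constant. For $n\le B'n_b$, we have $v\to0$ uniformly and $\rho(y^+)\to e^\Lambda$, so the minimum in Lemma 12(a) is at most $e^{-(\Lambda-o(1))n}$. For $n>B'n_b$, it is at most $e^{-cn}\le e^{-\Lambda n_b}$. Therefore
$$
\mathbb P[\mathcal L_t]\le t^{-1}\exp\big(-((1-\eta)\Lambda-o(1))n_b\big).
$$

For the lower bound, take $n=\lceil(1+\eta)n_b\rceil$ and $u=1/t$. Since $t\le b_n^{n_b}$, we have $b_nv\ge b_n^{1-n_b/(n-k)}\to\infty$. Also $1/n\le v\to0$. For fixed $y\in(\ell_1,m_2)$, (14) and Lemma 12(b) give
$$
\mathbb P[\mathcal L_t]\ge t^{-1}\exp\big(-((1+\eta)\log\rho(y)+o(1))n_b\big).
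$$
Letting $\eta\downarrow0$ and $y\uparrow m_2$ completes the proof. ∎

### B.4 The case $\kappa_1>\mu_2$

Use the $(1,\ell_1)$-construction. By Lemmas 11(c) and 13,
$$
\mathbb E[e^{Z(\ell_1)}]\le\prod_{n\ge2}\frac{1-e^{-n}}{1-e^{1-n}}<\infty,
$$
so $\mathbb P[Z(\ell_1)>t/4]\le Ce^{-t/4}$.

Suppose $Z(\ell_1)\le t/4$ and $N_1(t)<t/2$. Then, in some round up to $t$, an arm $a\ge2$ with count at least $t/(8K)$ draws above $\ell_1>m_a$. By Lemma 10 and a union bound, this has probability at most $Ce^{-ct}$. This proves part (d). ∎

## C Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** Let $a\ge2$ and fix a small $\eta>0$. Except with probability $Ce^{-ci}$, we have $L_{a,i}\le\ell_a+\eta$ and $\alpha_a\bar S_{a,i}\le(1+\eta)i$. Lemma 11(a) then gives $p_{a,i}(m_1-\eta)\le F_{i-k}(iw')$, where
$$
w'=(1+\eta)\,g(m_1-2\eta-\ell_a)/\alpha_a\to w_a\quad\text{as }\eta\downarrow0.
$$
By (8), for each $\epsilon'>0$ we can therefore choose $\eta$ so that
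$$
\mathbb E\big[\min\{1,Tp_{a,i}(m_1-\eta)\}\big]\le Ce^{-ci}+CTe^{-(1-\epsilon')D_ai}.\tag{19}
$$
The left side bounds the probability that arm $a$ draws above $m_1-\eta$ at count $i$ within $T$ rounds.

Choose $\epsilon'$ with $(1-\epsilon')(1+\epsilon)>1$, and use the $(1,m_1-\eta)$-construction. By Lemma 10, $\gamma_{1,i}=1$ for all $i\ge n$, except with probability $Ce^{-cn}$. If this holds and $N_1(t)\ge n$, then every winning draw after round $t$ exceeds $m_1-\eta$.

If also $\mathrm{Reg}(T)-\mathrm{Reg}(t)>x$, some arm $a\ge2$ is played more than $x/(c^*D_a)$ times in rounds $t+1,\dots,T$. Its last such play occurs at a count $i\ge\lfloor x/(c^*D_a)\rfloor$. Summing (19) over these $a$ and $i$ gives at most
$$
Ce^{-cx}+CTe^{-(1-\epsilon')x/c^*}\le Ce^{-cx},
$$
because $\log T\le x/((1+\epsilon)c^*)$. ∎

**Proof of Lemma 7.** Fix $y_0<m_2$ above every $m_a$ that is smaller than $m_2$. On $\mathcal C_t$, each play of an arm with $m_a<m_2$ is early or contributes to $Z(y_0)$. Thus
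$$
\mathrm{Reg}(t)\le\Delta_2t+\Delta_K(Kq_t+Z(y_0)).
$$
By (9) and Markov's inequality, it suffices to show that $\mathbb E[Z(y_0)^2]<\infty$.

Write $M_a=M_a(y_0)$. Lemma 13 and the variance of a geometric variable give
$$
\mathbb E[Z(y_0)^2\mid\text{rewards}]\le M_a+2M_a^2\le2(1+M_a)^2
$$
for both $a=1$ and $a=2$. The left side does not depend on the construction used, so it is at most $2(1+M_1)(1+M_2)$. The two factors are independent, and both are integrable by Lemma 14. ∎

## D Proofs of Lemmas 8 and 9

We compare $N_a(T)$ with the first passage time of a random walk. A related approximation underlies the central limit theorems of Fan and Glynn (2022). The step of first showing that arm 1 is played often follows Kaufmann et al. (2012).

### D.1 A random walk approximation

Fix $a\ge2$, and write $D=D_a$, $w=w_a$, $q=q_T$ and $\delta=\delta_T$. Put $n_0=\lceil c_1\log T\rceil$ and $n_1=\lceil2\log T/D\rceil$, where the small constant $c_1\le1/(2D)$ is chosen in D.3.

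The variables $E_i=\alpha_a(\log r_{a,i}-\ell_a)$ are i.i.d. $\mathrm{Exp}(1)$. Define
$$
\Sigma_n=\sum_{i\le n}(E_i-1),\qquad V_n=nD-(1-w)\Sigma_n,\qquad\nu(z)=\min\{n\ge0:V_n\ge z\},
$$
and let $\nu=\nu(H)$. The increments of $V$ have mean $D>0$, are bounded above, and have exponential moments near zero. Wald's identity gives
$$
\mathbb E[\nu]=H/D+O(1).\tag{20}
$$

For $j\ge0$, let $\zeta_j=\nu(H-j)-\nu(H-j-1)$. By the strong Markov property, $\zeta_j$ is stochastically dominated by $\nu(1)$. Hence $\|\zeta_j\|_2\le C$ and $\|\nu\|_2\le C\log T$.

Let $U=\max_{n\le n_1}\Sigma_n^2/n_0$ and $X=n_0\min_{i\le n_0}E_i$. Every moment of $U$ is bounded uniformly in $T$ by Doob's inequality, and $X\sim\mathrm{Exp}(1)$. The event $\mathcal G=\{U+X\le\sqrt{n_0}\}$ therefore satisfies $\mathbb P[\mathcal G^c]=O(\log^{-4}T)$.

On $\mathcal G$, we have $|V_n-nD|\le n_0^{3/4}$ for $n\le n_1$, so $n_0\le\nu\le n_1$. For $n\in[n_0,n_1]$, the truncation is inactive on $\mathcal G$. The identities $\alpha_aS_{a,n}=n+\Sigma_n-n\min_{i\le n}E_i$ and $L_{a,n}=\ell_a+\min_{i\le n}E_i/\alpha_a$ give
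$$
\hat w:=\frac{g(m_1\pm\delta-L_{a,n})S_{a,n}}n=w\Big(1+\frac{\Sigma_n}n\Big)+O\Big(\frac{1+X}n\Big)=w+o(1).
$$
Since $wh'(w)=w-1$, Taylor's formula gives $nh(\hat w)=V_n+O(1+U+X)$. Lemma 11(a), (b) and (8) now show that, on $\mathcal G$,
$$
\big|\log\big(Tp_{a,n}(m_1\pm\delta)\big)-(H-V_n)\big|\le R:=C(1+U+X)\qquad(n_0\le n\le n_1).\tag{21}
$$
Every moment of $R$ is bounded uniformly in $T$.

### D.2 Proof of Lemma 8

By Lemmas 13 and 14, there is $y\in(m_2,m_1)$ with $\mathbb E[Z(y)]<\infty$. When $\kappa_1>\mu_2$, take $y=\ell_1$. Put $t_0=\lceil\log^7T\rceil$.

The event $\mathcal C_T^c$ contributes $o(1)$ to $\mathbb E[N_a(T)]$. On $\mathcal C_T$, each play of arm $a$ at a count $n\ge n_0$ belongs to at least one of four classes.

1. *Its draw is at most $y$.* There are at most $Z(y)$ such plays.
2. *Its draw exceeds $y$, and it occurs by round $t_0$.* By Lemma 10, the expected number of such plays is at most $t_0\sum_{n\ge n_0}Ce^{-cn}=o(1)$.
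3. *Its draw exceeds $y$, and $N_1(t_0)<q$.* Such plays are early, so there are at most $q$ of them. On $\mathcal C_T$, the event $N_1(t_0)<q$ forces $Z(y)\ge t_0-Kq$. By Markov's inequality, their expected number is $O(q/t_0)=o(1)$.
4. *It occurs after round $t_0$, and $N_1(t_0)\ge q$.* Then arm 1 draws above $m_1-\delta$, and so does arm $a$.

It follows that
$$
\mathbb E[N_a(T)]\le n_0+\sum_{n\ge n_0}\mathbb E\big[\min\{1,Tp_{a,n}(m_1-\delta)\}\big]+O(1).
$$
The terms with $n>n_1$ sum to $o(1)$, by (19) with $\epsilon'=1/4$. The event $\mathcal G^c$ contributes $o(1)$ to the remaining terms.

Let $J=\sup_{j\ge0}\{jD/2-(V_{\nu+j}-V_\nu)\}$. This is the supremum of a random walk with negative drift and exponential moments. Its law does not depend on $T$, and its mean is finite. On $\mathcal G$, (21) and $V_\nu\ge H$ give
$$
n_0+\sum_{n=n_0}^{n_1}\min\{1,Tp_{a,n}(m_1-\delta)\}\le\nu+\sum_{j\ge0}\min\{1,e^{R+J-jD/2}\}\le\nu+C(1+R+J).
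$$
Take expectations and use (20). ∎

### D.3 Proof of Lemma 9

Use the $(a,m_1+\delta)$-construction. On $\mathcal C_T$, every play in a round that is not quiet is early. Lemma 13 therefore gives
$$
\sum_{\bar n\le i\le N_a(T)}\gamma_{a,i}\ge T-Kq\ge T/2.\tag{22}
$$

We first discard the counts $i<n_0$. Put $z_i=T^{-1/(4(i-k))}$. By (7),
$$
\mathbb P[\alpha_aS_{a,i}\le iz_i]\le e^iT^{-\theta_i/4}.
$$
Outside this event, Lemma 11(b) with $d=m_1+1-\ell_a$, together with (7), gives $p_{a,i}(m_1+\delta)\ge e^{-Ci}T^{-1/4}$. Here $C$ does not depend on $c_1$.

Since $\inf_i\theta_i>0$, we can choose $c_1$ so small that $p_{a,i}(m_1+\delta)\ge T^{-1/2}$ for all $i<n_0$, except with probability $O(T^{-c})$. Conditional Markov's inequality then gives $\mathbb P[\sum_{i<n_0}\gamma_{a,i}>T/4]=O(T^{-c})$. Together with (22), this shows that
$$
\mathcal G'=\mathcal G\cap\Big\{\sum_{n_0\le i\le N_a(T)}\gamma_{a,i}\ge T/4\Big\}
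$$
has probability $1-O(\log^{-4}T)$.

For an integer $j\ge0$, apply Markov's inequality given the rewards, and then (21):
$$
\begin{aligned}
\mathbb P[\mathcal G',\ R\le j/2,\ N_a(T)<\nu(H-j)]
&\le4e^{j/2}\,\mathbb E\Big[\sum_{i<\nu(H-j)}e^{V_i-H}\Big]\\
&\le4e^{j/2}\sum_{l\ge j}e^{-l}\,\mathbb E[\zeta_l]\le Ce^{-j/2}.
\end{aligned}
$$
We also have the pathwise bound
$$
(\nu-N_a(T))_+\le\sum_{j\ge0}\zeta_j\,\mathbf 1[N_a(T)<\nu(H-j)].
$$
By the Cauchy–Schwarz inequality and the bounded fourth moment of $R$,
$$
\mathbb E[(\nu-N_a(T))_+]\le C\sum_{j\ge0}\big(e^{-j/2}+\mathbb P[R>j/2]\big)^{1/2}+\|\nu\|_2\,\mathbb P[(\mathcal G')^c]^{1/2}=O(1).
$$
With (20), this proves the first claim. The second follows from the same bound and Markov's inequality, since $\nu/\log T\to1/D$ almost surely by the law of large numbers. ∎
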